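# Sharp patience thresholds for the workload tail of a vacation queue with impatient customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary workload of the M/G/1+G queue with single vacations and almost surely finite patience times. When the integrated vacation tail is negligible against the integrated service tail, we give a necessary and sufficient condition for the workload tail to be asymptotically proportional to the latter. For light-tailed vacations, we then determine by matching examples how patient the customers may be. The equivalence holds for all long-tailed integrated service laws if and only if the patience has an exponential moment. It holds for all those whose hazard rate decreases to zero if and only if the patience has finite mean. It holds for all those whose hazard rate is eventually at most $ax^{a-1}$, $0<a<1$, if and only if the patience tail is $O(x^ae^{-(2^a-1)x^a})$. Finally, for every heavy-tailed patience law, we construct a long-tailed workload whose integrated service law is not long-tailed.

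## 1 Introduction

We consider a single-server queue with Poisson arrivals, in which the server takes vacations and customers refuse to enter when the workload exceeds their patience. Impatience makes it hard for work to accumulate, so a large workload should be caused by a single large service time. Let $F$ be the stationary workload distribution, $B^r$ the integrated tail distribution of the service time, $\rho$ the offered load and $p$ the probability that a customer enters. The expected relation is

$$\bar F(x)\sim \rho\,p\,\bar B^r(x),\qquad x\to\infty. \tag{E}$$

Boumahdaf [4, Theorem 6.1] obtained (E) for exponential patience and sufficiently light vacations. That theorem assumes that $B^r$ is long-tailed, that it satisfies a regularity condition of Smith [14], and that the ratio of the two tails is bounded. It also has a converse, which passes from $F$ to $B^r$.

We find how far these statements extend. With exponential patience, neither the regularity condition nor the a priori bound is needed. With general patience, the ratio $\bar F/\bar B^r$ has a finite limit exactly when $B^r$ belongs to a class $\mathcal L(\alpha)$ and satisfies one explicit integral condition. The only assumption made there on the vacations is that their integrated tail is negligible. For light-tailed vacations, we derive exact thresholds on the patience for three classes of service laws, and a fourth for the converse. Beyond each threshold we construct a counterexample for every patience law and every arrival rate. In particular, the whole long-tailed class is covered, in either direction, for light-tailed patience laws and for no others.

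For patient customers, no vacations and $\rho<1$, the relation $\bar F\sim\rho(1-\rho)^{-1}\bar B^r$ holds if and only if $B^r$ is subexponential [11, 8, 10]. Queues with general patience are analysed in [2]. They are related by a time change to storage processes [3], whose tails were studied by Asmussen [1] for subexponential input. Our thresholds concern laws that need not be subexponential. Long-tailed laws of that kind were constructed by Embrechts and Goldie [7] and Pitman [12], and our examples adapt the idea of keeping the hazard rate constant on long intervals. Xu, Foss and Wang [15] showed that a convolution power can be long-tailed when its root is not. This is the closest precedent for our counterexample to the converse.

Limits of convolution tail ratios without regularity assumptions were studied in [13, 9, 6]. These works identify the value of the limit, and we borrow their use of truncated weights. Foss and Korshunov [9, Theorem 7] deduce membership in $\mathcal L(\alpha)$ under an additional one-sided bound on the tail. For the queue considered here, we prove that bound from the existence of the limit.

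Section 2 describes the model. Section 3 states the criterion, and Section 4 states the thresholds. The proofs and constructions are in the Appendix.

## 2 Description of the model

### 2.1 The integral equation

Customers arrive according to a Poisson process of rate $\lambda$. Service times have law $B$, with unbounded support and mean $\beta<\infty$. Patience times are distributed as $D$, where $D<\infty$ a.s. and $\mathbb P(D>0)>0$. We write $\bar G(u)=\mathbb P(D\ge u)$. Each time the server runs out of customers it takes a single vacation, whose law $V$ has finite mean. Vacations of length zero are allowed. All these variables are independent.

The workload includes the remaining vacation time, and a customer enters if and only if it does not exceed his patience. The load $\rho=\lambda\beta$ is arbitrary: the workload has drift at most $-1/2$ wherever $\rho\bar G\le1/2$, and it regenerates when the server is idle.

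The stationary law $F$ has an atom $P_0>0$ at zero and a density $f$ on $(0,\infty)$. Equating the rates of down- and upcrossings of a level gives [4, Proposition 5.1]

$$f(x)=\lambda_2\bar V(x)+\lambda\int_{[0,x]}\bar B(x-u)\,\nu(du),\qquad \nu(du):=\bar G(u)F(du), \tag{1}$$

where $\lambda_2>0$ is the rate of vacations. This is the only property of the queue that we use. The total mass of $\nu$ is $p$.

### 2.2 Notation

We denote the tail, density and hazard rate of $B^r$ by

$$w=\bar B^r,\qquad b=\bar B/\beta,\qquad q=b/w,$$

with $w=1$ on $(-\infty,0]$. Note that $b$ is nonincreasing. For a finite measure $\mu$, put $\bar\mu(x)=\mu((x,\infty))$ and $\hat\mu(s)=\int e^{su}\mu(du)$. The letter $C$ denotes a constant that may change from line to line.

Integrating (1) gives, for $x\ge0$,

$$\bar F(x)=\lambda_2\int_x^\infty\bar V(y)\,dy+\rho T(x),\qquad T(x):=\int w(x-u)\,\nu(du)\ge p\,w(x). \tag{2}$$

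Since $\nu(\{0\})=P_0$, we also have

$$\nu(du)\ge\bar G(u)\big(\lambda P_0\bar B(u)+\lambda_2\bar V(u)\big)\,du. \tag{3}$$

In particular, $\nu$ has a positive density on some interval $(0,u_0)$, and

$$\frac{T(x)}{w(x)}\ge\rho P_0\,Q(x),\qquad Q(x):=\int_0^\infty\frac{w(x-u)}{w(x)}\,\bar G(u)b(u)\,du. \tag{4}$$

For $\alpha\ge0$, a law $H$ belongs to $\mathcal L(\alpha)$ if $\bar H(x-u)/\bar H(x)\to e^{\alpha u}$ for every $u$. The long-tailed class is $\mathcal L=\mathcal L(0)$. Iterating the definition shows that, for $H\in\mathcal L(\alpha)$ and $\delta>0$,

$$\bar H(x-u)\le Ce^{(\alpha+\delta)u}\bar H(x),\qquad \bar H(u)\le Ce^{-(\alpha-\delta)u}\qquad(x\in\mathbb R,\ u\ge0). \tag{5}$$

A law is *light-tailed* if it has a finite exponential moment, and *heavy-tailed* otherwise.

## 3 Tail behaviour of the workload distribution

We use the two assumptions on the vacations made in [4].

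- **H.1** $\int_x^\infty\bar V(y)\,dy=o(w(x))$.
- **H.2** $\int_x^\infty\bar V(y)\,dy=o(\bar F(x))$.

By (2), H.1 implies H.2.

**Theorem 3.1.** *Assume H.1. The ratio $\bar F/\bar B^r$ has a finite limit if and only if $B^r\in\mathcal L(\alpha)$ for some $\alpha\ge0$ and*

$$\lim_{A\to\infty}\limsup_{x\to\infty}\int_A^\infty\frac{w(x-u)}{w(x)}\,\bar G(u)\big(\bar B(u)+\bar V(u)\big)\,du=0. \tag{C}$$

*The limit is then $\rho\hat\nu(\alpha)$. In particular, (E) holds if and only if $B^r\in\mathcal L$ and (C) holds.*

The criterion does not involve the arrival rate. Its proof rests on three lemmas, all under H.1. The second is the main step.

**Lemma 3.1.** *Suppose that $T/w\to c<\infty$, and let $\alpha=\sup\{s\ge0:\hat B^r(s)<\infty\}$. Then $q$ is bounded, $\alpha<\infty$ and $\hat\nu(\alpha)=c$.*

**Lemma 3.2.** *Under the hypothesis of Lemma 3.1, for every $s\in(0,\alpha)$,*

$$\max_{0\le y\le x}\frac{e^{sx}w(x)}{e^{sy}w(y)}\longrightarrow1,\qquad x\to\infty.$$

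**Lemma 3.3.** *If $B^r\in\mathcal L(\alpha)$ and (C) holds, then $T/w\to\hat\nu(\alpha)<\infty$.*

For light-tailed patience, condition (C) is automatic.

**Corollary 3.1.** *Let $D$ be light-tailed.*

1. *Under H.1, $\bar F/\bar B^r$ has a finite limit if and only if $B^r\in\mathcal L(\alpha)$ for some $\alpha\ge0$, and (E) holds if and only if $B^r\in\mathcal L$.*
2. *Under H.2, if $F\in\mathcal L$, then (E) holds and $B^r\in\mathcal L$.*

**Remark 3.1.** For $\bar G(u)=e^{-\gamma u}$, the limit is $\rho f^*(\gamma-\alpha)$, where $f^*$ is the Laplace–Stieltjes transform of $F$. The case $\alpha=0$ is Theorem 6.1 of [4], without Smith's condition and without the assumption H.3 made there. As printed, H.3 bounds $\bar F/\bar B$. We read it as a bound on $\bar F/\bar B^r$, which is how it is used in [4].

## 4 Thresholds on the patience time

In this section we fix the arrival rate, the patience law and a light-tailed vacation law, and we let the service law vary.

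**Theorem 4.1.** *Let $V$ be light-tailed.*

**(a)** *Relation (E) holds for every $B$ with $B^r\in\mathcal L$ if and only if $D$ is light-tailed.*

**(b)** *Relation (E) holds for every $B$ such that $q$ is nonincreasing and tends to zero if and only if $\mathbb E(D)<\infty$.*

**(c)** *Let $0<a<1$ and $\theta>0$. Relation (E) holds for every $B$ such that $q(x)\le\theta ax^{a-1}$ for all large $x$ if and only if*

$$\bar G(x)=O\big(x^a\exp\{-\theta(2^a-1)x^a\}\big). \tag{6}$$

*Whenever one of these conditions on $D$ fails, the corresponding class contains a service law with $\limsup_{x\to\infty}\bar F(x)/\bar B^r(x)=\infty$.*

The constant $2^a-1$ comes from two customers who each contribute about half of a large workload. The second must be willing to wait for the work of the first.

The converse statement has the same threshold as part (a).

**Theorem 4.2.** *Let $V$ be light-tailed. The implication $F\in\mathcal L\Rightarrow B^r\in\mathcal L$ holds for every $B$ if and only if $D$ is light-tailed. For heavy-tailed $D$, there is a counterexample satisfying H.1 and H.2.*

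**Remark 4.1.** One may instead fix $B$ and $V$ satisfying H.1 and vary the patience. Then (E) holds for every patience law if and only if $B^r\in\mathcal L$ and $\overline{B^r*B^r}=O(w)$. This includes all subexponential $B^r$.

Indeed, the integral in (C) is at most $C\bar G(A)\overline{B^r*B^r}(x)/w(x)$, which gives sufficiency. Conversely, suppose that $\overline{B^r*B^r}(x_n)\ge(n^2+1)w(x_n)$ along a strictly increasing sequence $x_n\to\infty$. A patience law with $\bar G(x_n)=1/n$ then gives $Q(x_n)\ge n$, and (E) fails by (4).

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

By (2) and H.1, the ratio $\bar F/w$ is bounded above and away from zero on $[0,\infty)$. Hence

$$\bar\nu(x)\le\bar G(x)\bar F(x)=o(w(x)). \tag{7}$$

Let $v=u_0/2$. Since $T(x)\ge\bar\nu(v)w(x-v)$, we have $w(x-v)\le Cw(x)$. Also $vb(x)\le w(x-v)$ for $x\ge v$. Thus $q$ is bounded.

For $0<s<\alpha$, the function $e^{sx}w(x)$ is continuous and positive and tends to zero. So there are points $x_n\to\infty$ at which it attains its minimum over $[0,x_n]$. At these points,

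$$T(x_n)\ge w(x_n)\int_{[0,x_n]}e^{su}\nu(du).$$

Therefore $\hat\nu(s)\le c$. This also holds for $s=0$, by (2). It follows that $\alpha<\infty$ and $\hat\nu(\alpha)\le c$.

For the reverse inequality, fix $0<c'<c$ and choose $A$ with $T\ge c'w$ on $[A,\infty)$. Fix $M>1$ and $\delta>0$. By (7), choose $A'$ with $\bar\nu\le(\delta/M)w$ on $[A',\infty)$. Then choose $s\in(\alpha,\alpha+1)$ such that

$$\int e^{s\min(u,A')}\nu(du)\le\hat\nu(\alpha)+\delta.$$

Since $\hat B^r(s)=\infty$, there is $t$ for which $\omega(x)=e^{s\min(x,t)}$ satisfies $\int\omega\,dB^r=M$.

The measure $B^r*\nu$ has tail $T$. The identity $\int\omega\,d\mu=\mu([0,\infty))+\int_0^\infty\omega'\bar\mu$ therefore gives

$$\int\omega\,d(B^r*\nu)\ge c'\big(M-e^{(\alpha+1)A}\big),\qquad \int\omega\,d\nu\le\hat\nu(\alpha)+2\delta.$$

As $\omega(x+y)\le\omega(x)\omega(y)$, we obtain $c'(1-e^{(\alpha+1)A}/M)\le\hat\nu(\alpha)+2\delta$. Let $\delta\to0$, $M\to\infty$ and $c'\to c$. ∎

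### A.2 Proof of Lemma 3.2

Put $g(x)=e^{sx}w(x)$ and $K(x)=\max_{0\le y\le x}g(x)/g(y)\ge1$. Suppose that $\kappa:=\limsup K>1$. Let $K^*\equiv\kappa$ if $\kappa<\infty$, and let $K^*(x)=\max_{z\le x}K(z)$ otherwise. In both cases $K^*$ is nondecreasing, tends to $\kappa$, and

$$\limsup_{x\to\infty}K(x)/K^*(x)=1. \tag{8}$$

Call a sequence $(y_n,x_n)$ *extremal* if

$$0\le y_n\le x_n,\qquad x_n\to\infty,\qquad g(x_n)/g(y_n)\sim K^*(x_n).$$

Such sequences exist by (8). Given one, any sequence with $0\le y_n'\le x_n'\le x_n$, $x_n'\to\infty$ and $g(x'_n)/g(y'_n)\ge(1-o(1))K^*(x_n)$ is also extremal.

For an extremal sequence, write $h_n=x_n-y_n$ and $\Lambda_n=w(y_n)/w(x_n)$. Eventually $g(y_n)\le g(x_n)$, and $g(x_n)\to0$, so $y_n\to\infty$. Since $e^{sh_n}\ge g(x_n)/g(y_n)$, we have $\liminf h_n>0$.

Applying (8) to the pairs $(y_n,x_n-u)$ gives

$$w(x_n-u)\le(1+o(1))e^{su}w(x_n)\quad\text{uniformly in }u\in[0,h_n]. \tag{9}$$

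Applying it to the pairs $(z-h_n,z)$ shows that, for each $\eta>0$, there is $A$ such that for large $n$

$$w(z-h_n)\ge(1-\eta)\Lambda_nw(z),\qquad \max(A,h_n)\le z\le x_n. \tag{10}$$

**Step 1: inequality (10) is almost an equality.** By Fubini's theorem, (7), (9) and $\hat B^r(s)<\infty$,

$$\int_{(y_n,\infty)}w(x_n-u)\,\nu(du)=\int_0^\infty\bar\nu\big(x_n-\min(z,h_n)\big)b(z)\,dz=o(w(x_n)). \tag{11}$$

Set

$$d_n(u)=\frac{w(y_n-u)}{w(y_n)}-\frac{w(x_n-u)}{w(x_n)},\qquad 0\le u\le y_n.$$

The ratio $T/w$ has the same limit along $x_n$ and along $y_n$. Hence (11) gives $\limsup\int_{[0,y_n]}d_n\,d\nu\le0$. By (10), the negative part of $d_n$ has integral at most

$$\big(\eta T(x_n)+\bar\nu(x_n-A)\big)/w(x_n)=\eta c+o(1),$$

where we used (7) and the boundedness of $q$. Since $\eta$ is arbitrary,

$$\int_{[0,y_n]}|d_n|\,d\nu\longrightarrow0. \tag{12}$$

**Step 2: left and right endpoints of extremal pairs are far apart.** As $q$ is bounded, the functions $d_n$ are uniformly Lipschitz on $[0,u_0]$. The measure $\nu$ has a positive density on $(0,u_0)$, so (12) forces $d_n\to0$ on $[0,u_0]$. Consequently

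$$\frac{g(x_n-u)}{g(y_n-u)}\sim\frac{g(x_n)}{g(y_n)}\sim K^*(x_n) \tag{13}$$

for $u\in[0,u_0]$. The shifted sequence is again extremal, so by iteration (13) holds for every $u\ge0$. By (8), $g(x_n)\le(1+o(1))K^*(x_n)g(y_n-u)$. Together with (13), this gives

$$w(x_n-u)\ge(1-o(1))e^{su}w(x_n)\quad\text{for every fixed }u\ge0. \tag{14}$$

Now let $(y_n',x_n')$ be any extremal sequence with $y_n'\le x_n$. We claim that

$$x_n-y_n'\to\infty\qquad\text{and}\qquad w(x_n)=o(w(y_n')). \tag{15}$$

Suppose that $x_n-y_n'\to u<\infty$ along a subsequence. Then $g(y_n')\sim g(x_n-u)$, so (13) gives

$$g(x_n')/g(y_n-u)\sim K^*(x_n')K^*(x_n).$$

Eventually $y_n-u\le x_n'$, because $\liminf h_n>0$. As $K^*(x_n)\to\kappa>1$, this contradicts (8). This proves the first assertion of (15), and the second follows from (14).

Taking the two sequences equal shows that $h_n\to\infty$ and $\Lambda_n\to\infty$.

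**Step 3: the range $u>h_n$ contributes negligibly to $T(x_n)$.** Choose positive $\eta_n\to0$ such that the integral in (12) is $o(\eta_n)$. Let

$$E_n=\{z\in[h_n,x_n]:\ w(z-h_n)\le(1+\eta_n)\Lambda_nw(z)\}.$$

If $u\le y_n$ and $x_n-u\notin E_n$, both fractions defining $d_n(u)$ are at most $(1+1/\eta_n)d_n(u)$. Hence

$$\int_{\{u\le y_n:\ x_n-u\notin E_n\}}\left[\frac{w(y_n-u)}{w(y_n)}+\frac{w(x_n-u)}{w(x_n)}\right]\nu(du)\longrightarrow0. \tag{16}$$

Define the nonincreasing function

$$\psi_n(t)=\sup\{w(z):z\in E_n,\ z\ge t\}\le w(t),$$

with $\sup\emptyset=0$. Every choice of $z_n\in E_n$ gives an extremal sequence $(z_n-h_n,z_n)$. Applying (15) to pairs of such choices yields

$$\sup_{z\in E_n}\psi_n(z-h_n)/w(z-h_n)\longrightarrow0.$$

Use this bound when $x_n-u\in E_n$, use (16) for the other $u\le y_n$, and use (7) for $u>y_n$. We obtain

$$\int\psi_n(y_n-u)\,\nu(du)=o(w(y_n)). \tag{17}$$

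We now shift $\nu$ instead of $w$. Since $h_n\to\infty$ and $\bar F/w$ is bounded above and below, (10) gives a constant $c_0>0$ such that $\bar F(z-h_n)\ge2c_0\Lambda_n\bar F(z)$ for large $n$ and all $z\in[h_n,x_n]$. As $\bar G$ is nonincreasing and $\Lambda_n\to\infty$, it follows that

$$\bar\nu(z-h_n)\ge\bar G(z)\big(\bar F(z-h_n)-\bar F(z)\big)\ge c_0\Lambda_n\bar\nu(z). \tag{18}$$

The function $\chi_n(u)=\psi_n(x_n-u)\mathbf 1_{u>h_n}$ is nondecreasing. Each nonempty set $\{\chi_n>t\}$, $t\geq 0$, is a half-line with endpoint in $[h_n,x_n]$, and $\nu$ has no atom there. Integrating (18) over these level sets gives

$$c_0\Lambda_n\int\chi_n\,d\nu\le\int\chi_n(u+h_n)\,\nu(du)\le\int\psi_n(y_n-u)\,\nu(du).$$

By (17), $\int\chi_n\,d\nu=o(w(x_n))$. Moreover, $\chi_n(u)=w(x_n-u)$ whenever $u>h_n$ and $x_n-u\in E_n$. Combining this with (16) and (11), and then applying (9), we get

$$T(x_n)=\int_{[0,h_n]}w(x_n-u)\,\nu(du)+o(w(x_n))\le(\hat\nu(s)+o(1))\,w(x_n).$$

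This contradicts $\hat\nu(s)<\hat\nu(\alpha)=c$. ∎

### A.3 Proof of Lemma 3.3

In the spirit of the Banach algebra method of [5], define for a finite positive measure $\mu$ on $[0,\infty)$

$$\|\mu\|=\sup_{x\in\mathbb R}\frac1{w(x)}\int w(x-u)\,\mu(du).$$

This quantity is monotone, subadditive and submultiplicative under convolution. It dominates the total mass. By (5), it is finite when $\mu$ has compact support.

Let $\mathcal M$ be the class of finite measures with $\|\mu\mathbf 1_{(A,\infty)}\|\to0$ as $A\to\infty$. It is closed under passing to smaller measures and under sums whose norms are summable. It is closed under convolution because

$$(\mu*\mu')\mathbf 1_{(2A,\infty)}\le(\mu\mathbf 1_{(A,\infty)})*\mu'+\mu*(\mu'\mathbf 1_{(A,\infty)}).$$

Condition (C) implies that $\bar G(u)b(u)\,du$ and $\bar G(u)\bar V(u)\,du$ belong to $\mathcal M$. Indeed, it controls the supremum over $x\ge X$ for large $X$, while the supremum over $x\le X$ is at most $\bar\mu(A)/w(X)$.

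Let $H_A(du)=\bar G(\max(u,A))b(u)\,du$, which belongs to $\mathcal M$. For every $A_0$,

$$\|H_A\|\le\bar G(A)\,\|B^r\mathbf 1_{[0,A_0]}\|+\|\bar G\,B^r\mathbf 1_{(A_0,\infty)}\|.$$

We can therefore fix $A$ with $\rho\|H_A\|\le1/2$.

If $z,u\ge0$ and $z+u>A$, then $\bar G(z+u)\le\bar G(\max(z,A))$. Hence (1) gives

$$\nu\le\mu+\rho H_A*\nu,\qquad \mu:=\nu\mathbf 1_{[0,A]}+\lambda_2\bar G(u)\bar V(u)\,du\in\mathcal M.$$

After $n$ iterations the remainder has mass at most $2^{-n}$. Thus $\nu\le\sum_{n\ge0}(\rho H_A)^{*n}*\mu$, and $\nu\in\mathcal M$.

Fatou's lemma gives $\hat\nu(\alpha)\le\|\nu\|<\infty$. Dominated convergence on compact sets, together with $\nu\in\mathcal M$, gives $T/w\to\hat\nu(\alpha)$. ∎

### A.4 Proof of Theorem 3.1

By (2) and H.1, $\bar F/w=\rho T/w+o(1)$. Sufficiency and the value of the limit follow from Lemma 3.3.

Conversely, suppose that $T/w\to c<\infty$, and let $\alpha$ be as in Lemma 3.1. Letting $s\uparrow\alpha$ in Lemma 3.2 gives

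$$\liminf_{x\to\infty}w(x-u)/w(x)\ge e^{\alpha u},\qquad u\ge0. \tag{19}$$

For $\alpha=0$, this follows from the monotonicity of $w$.

We continue as in [9, Theorem 7]. Suppose that $w(x_n-v)/w(x_n)\ge(1+\eta)e^{\alpha v}$ for some $v\in(0,u_0)$, some $\eta>0$ and some $x_n\to\infty$. By (19), $\liminf w(x_n-u)/w(x_n)\ge(1+\eta)e^{\alpha u}$ for all $u\ge v$. Fatou's lemma then gives $c\ge\hat\nu(\alpha)+\eta\bar\nu(v)>c$, a contradiction. So $w(x-v)/w(x)\to e^{\alpha v}$ for $v\in(0,u_0)$, and hence for all $v$. Thus $B^r\in\mathcal L(\alpha)$.

It follows that

$$\lim_{x\to\infty}\int_{(A,\infty)}\frac{w(x-u)}{w(x)}\,\nu(du)=c-\int_{[0,A]}e^{\alpha u}\nu(du),$$

which tends to zero as $A\to\infty$. By (3), this implies (C).

The last assertion holds because $\hat\nu(\alpha)=p$ only for $\alpha=0$. ∎

### A.5 Proof of Corollary 3.1

If H.1 holds and $B^r\in\mathcal L(\alpha)$, then for $u\ge1$

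$$\bar B(u)+\bar V(u)\le\int_{u-1}^\infty(\bar B+\bar V)\le Cw(u). \tag{20}$$

By (5), the integrand in (C) is at most $C\bar G(u)e^{2\delta u}$. This is integrable for small $\delta$, and part 1 follows from Theorem 3.1.

For part 2, note that $\hat\nu(\delta)\le\sup_u e^{\delta u}\bar G(u)<\infty$ for small $\delta$, and that $\rho pw\le\bar F$. Given $\eta>0$, apply (5) to $F$ to find $A$ such that

$$\rho\int_{(A,\infty)}w(x-u)\,\nu(du)\le\eta\bar F(x)\quad\text{for all }x.$$

By (2) and H.2, $(1-\eta-o(1))\bar F(x+A)\le\rho pw(x)$. Since $\bar F(x+A)\sim\bar F(x)$ and $\eta$ is arbitrary, (E) holds. Hence $B^r\in\mathcal L$. ∎

### A.6 Proof of Theorem 4.1

In all three classes $B^r\in\mathcal L$. Since $V$ is light-tailed, (5) shows that H.1 holds and that the vacation term in (C) tends to zero.

**Sufficiency in (a) and (b).** Part (a) follows from Corollary 3.1. If $q$ is nonincreasing, then $w(x-u)/w(x)\le1/w(u)$ for all $x,u\ge0$. By (20), the integrand in (C) is at most $C\bar G(u)$, which is integrable when $\mathbb E(D)<\infty$.

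**Sufficiency in (c).** Put $\Phi(x)=\theta x^a$ and $\varphi=\Phi'$. Condition (6) reads $\bar G(u)\le Cu^ae^{\Phi(u)-\Phi(2u)}$ for $u\ge1$. Take $A\ge1$ such that $q\le\varphi$ on $[A,\infty)$, and let $x>4A$. We bound

$$J(u)=\bar G(u)b(u)w(x-u)/w(x)$$

on four ranges. Write $r=x^{a-1}|x-2u|$, and let $c_1,c_2>0$ denote constants depending only on $a$ and $\theta$.

- For $A\le u\le x/4$, concavity gives $w(x-u)/w(x)\le e^{\Phi(4u)-\Phi(3u)}$. Since $4^a-3^a<2^a-1$, we get $J\le Cb$. This range contributes at most $Cw(A)$.

- For $x/4\le u\le x/2$, we have
$$\Phi(2u)-\Phi(u)-\Phi(x)+\Phi(x-u)=\int_0^u[\varphi(u+t)-\varphi(x-u+t)]\,dt\ge u(x-2u)|\varphi'(x)|\ge c_1r.$$
Hence $J(u)\le Cx^ab(x/4)e^{-c_1r}$.

- For $x/2\le u\le3x/4$, the monotonicity of $b$ gives $w(x-u)\le w(u)+(2u-x)b(x/4)$. Thus $q(u)w(x-u)\le C(1+r)b(x/4)$. Also $w(u)/w(x)\le e^{\Phi(x)-\Phi(u)}$ and $\Phi(2u)-\Phi(x)\ge c_2r$. Hence $J(u)\le Cx^ab(x/4)(1+r)e^{-c_2r}$.

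- The range $u\ge3x/4$ contributes at most
$$\bar G(3x/4)\,w(3x/4)/w(x)\le Cx^ae^{\Phi(x)-\Phi(3x/2)}\longrightarrow0.$$

The two middle ranges together contribute at most $Cx\,b(x/4)$. This tends to zero because $b$ is nonincreasing and integrable. Letting $x\to\infty$ and then $A\to\infty$ proves (C).

**Constructing service laws.** Each example is specified through $m=1/q$. Suppose that $m$ is positive, right-continuous and piecewise $C^1$, that $m'\ge-1$, that all its jumps are upward, and that $\int_0^\infty1/m=\infty$. Set

$$w(x)=\exp\Big(-\int_0^x\frac{dy}{m(y)}\Big),\qquad b=w/m.$$

Between jumps, $(\log b)'=-(1+m')/m$. So $b$ is nonincreasing, and it is constant where $m'=-1$. Therefore $\bar B=b/b(0)$ defines a service law with finite mean and integrated tail $w$.

We define $m$ on successive stages $[x_k,x_{k+1})$, starting from $x_1=0$, so that

$$Q(x_{k+1})\ge k. \tag{21}$$

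By (2) and (4), this makes $\bar F/w$ unbounded.

**Necessity in (a).** Put $\ell_k=k+x_k$. Stage $k$ has three phases:

1. $m=2\ell_k$ on an interval of length $L_k\ge\ell_k$;
2. $m$ decreases at unit speed to $\ell_k$;
3. $m=\ell_k$ on an interval of length $x_k+L_k$.

Then $q\to0$, so $B^r\in\mathcal L$. For $u\in[x_k,x_k+L_k]$,

$$\frac{w(x_{k+1}-u)}{w(x_{k+1})}\ge e^{u/\ell_k},\qquad b(u)\ge\frac{w(x_k)}{2\ell_k}e^{-u/(2\ell_k)}.$$

Consequently

$$Q(x_{k+1})\ge\frac{w(x_k)}{2\ell_k}\int_{x_k}^{x_k+L_k}\bar G(u)e^{u/(2\ell_k)}\,du. \tag{22}$$

If $D$ is heavy-tailed, the integral diverges as $L_k\to\infty$. We choose $L_k$ large enough for (21).

**Necessity in (b).** Take $m=k$ on stage $k$, with $x_{k+1}=2x_k+L_k$ and $L_k\ge k$. For $u\in[x_k,x_k+L_k)$, we have $w(x_{k+1}-u)/w(x_{k+1})=e^{u/k}$ and $b(u)\ge w(x_k)e^{-u/k}/k$. Hence

$$Q(x_{k+1})\ge\frac{w(x_k)}k\int_{x_k}^{x_k+L_k}\bar G(u)\,du.$$

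If $\mathbb E(D)=\infty$, a large $L_k$ gives (21).

**Necessity in (c).** Choose $t_k\ge k$ with $t_k-1/\varphi(t_k)\ge x_k$. Put $x_{k+1}=2t_k$ and

$$m(y)=\begin{cases}t_k-y+1/\varphi(t_k),&x_k\le y<t_k,\\ 1/\varphi(y),&t_k\le y<2t_k.\end{cases}$$

The jumps of $m$ are upward, and $q\le\varphi$ on $(0,\infty)$. On $[x_k,t_k]$, the density $b$ is constant and at least $w(x_k)/(2t_k)$. For $u\in[t_k-1/\varphi(t_k),t_k]$, we have $w(2t_k-u)\ge w(t_k)/e$. Therefore

$$Q(2t_k)\ge\frac{w(x_k)}{2e\theta a}\;\bar G(t_k)\,t_k^{-a}\,e^{\theta(2^a-1)t_k^a}.$$

If (6) fails, we can choose $t_k$ so that the right side is at least $k$. ∎

### A.7 Proof of Theorem 4.2

If $F\in\mathcal L$ and $V$ is light-tailed, then H.2 holds. For light-tailed $D$, the implication is therefore part 2 of Corollary 3.1.

Let $D$ be heavy-tailed. To the construction for Theorem 4.1(a), add a fourth phase at the end of each stage, in which $m$ decreases at unit speed from $\ell_k$ to $1$. The hazard rate is still at least $1/\ell_k$ on the last $x_k+L_k$ units of the stage, so (22) remains valid. Choose $L_k$ so large that (21) holds and

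$$(1+x_{k+1})^2w(x_{k+1})\le w(x_k)/2. \tag{23}$$

This is possible because $x_{k+1}$ grows linearly in $L_k$, whereas $w(x_{k+1})$ decays exponentially. Note that $x_{k+1}>2x_k$.

For $k\ge2$, we have $w(x_{k+1}-1)=2w(x_{k+1})$. Hence $B^r\notin\mathcal L$. We will show that $f=o(\bar F)$, which implies $F\in\mathcal L$.

**Preliminary bounds.** Since $q\le1$, for $u\ge0$ we have

$$w(x-u)\le e^uw(x),\qquad T(x-u)\le e^uT(x). \tag{24}$$

For each $N\ge1$, there is $X$ such that

$$S:=\{q>1/N\}\subset[0,X]\cup\bigcup_k[x_k-N,x_k].$$

These sets have density zero, so $\log w(x)=o(x)$. Thus $\bar V=o(w)$, and H.1 and H.2 hold. From (1), (2) and $b\le w$, we also get $f\le CT$.

Next we show that

$$\sum_kw(x_k)w(t-x_k)\le Cw(t),\qquad t\in\mathbb R. \tag{25}$$

- By (23), the terms with $x_k>t$ sum to at most $2w(t)$.
- At most one $k$ satisfies $x_k\le t\le2x_k$. Then $[x_k,t]$ lies in the first phase of stage $k$, so this term is at most $e\,w(t)$.
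- If $t>2x_k$, the interval $[t-x_k,t]$ meets at most two stages, each of index $j\ge k$. On such a stage, $q(y)\le1/\ell_k+1/(1+x_{j+1}-y)$. Hence $w(t-x_k)\le e(1+x_k)^2w(t)$, and by (23) this term is at most $e\,2^{1-k}w(t)$.

This proves (25). Integrating it against $\nu$ gives

$$\sum_kw(x_k)T(x-x_k)\le CT(x). \tag{26}$$

**The hazard rate of $F$ tends to zero.** Fix $N\ge1$ and $U>0$. We split $\int_{[0,x]}b(x-u)\,\nu(du)$ into three parts.

The part where $x-u\notin S$ is at most $T(x)/N$.

Consider the part where $x-u\in S$ and $u\le U$. For large $x$, it vanishes unless $x\in[x_k-N,x_k+U]$ for some $k$. In that case it is at most $e^{N+U}w(x_k)$. On the other hand, (4), (21) and (24) give

$$T(x)\ge e^{-U}\rho P_0(k-1)w(x_k).$$

This part is therefore $o(T(x))$.

The part where $x-u\in S$ and $u>U$ is at most

$$C\bar G(U)\int_Sb(z)T(x-z)\,dz\le C\bar G(U)\Big[e^XT(x)+e^N\sum_kw(x_k)T(x-x_k)\Big].$$

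By (26), this is at most $C_N\bar G(U)T(x)$, where $C_N$ does not depend on $U$.

Since $\bar V=o(T)$ and $\bar F\ge\rho T$, equation (1) now yields

$$\limsup_{x\to\infty}\frac{f(x)}{\bar F(x)}\le\frac1N+C_N\bar G(U).$$

Let $U\to\infty$ and then $N\to\infty$. ∎
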